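# HOW SMALL CAN THE MULTIVARIATE EMPIRICAL PROCESS BE IN THE NON-I.I.D. CASE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $N\ge k\ge2$. We consider $N$ independent $k$-dimensional observations whose df's have a prescribed average $F$ but may otherwise be chosen freely, and ask how small the expected Kolmogorov distance between the empirical df and $F$ can be made.

For every $F$, continuous or not, the order $N^{-\frac12-\frac1{2k}}(k+\log N)^{1/2}$ can be reached. For the uniform df the exact order of the infimum is $N^{-\frac12-\frac1{2k}}(k+k^{-1}\log N)^{1/2}$. For the worst $F$ the first bound is sharp up to a factor $\exp(3\sqrt{\log k})$. All implied constants are absolute.

KEY WORDS & PHRASES: *Empirical distribution, non-identically distributed observations, stratified sampling, star discrepancy.*

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^k$ with distribution functions (df's) $F_1,\dots,F_N$. We call $(F_1,\dots,F_N)$ an array, and write $\bar F_N=N^{-1}\sum_nF_n$ for its average and $\mathbb F_N$ for the empirical df. A df $F$ is identified with its measure $B\mapsto F\{B\}$. An orthant is a set $Q_x=\{u:u\le x\}$, where the inequality is coordinatewise and $x$ may have infinite coordinates. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular, they never depend on $k$.

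VAN ZUYLEN [15] bounded $\mathbb F_N-\bar F_N$ from above, uniformly over all arrays and without continuity assumptions. His bounds involve the array only through $\bar F_N$. They rest on the theorems of HOEFFDING [9], according to which the number of observations in a fixed set is most dispersed when the $F_n$ coincide. Here we ask the opposite question: for a given average, how much can be gained by letting the $F_n$ differ? Thus we study

$$R_N(F)=\inf\Big\{E\sup_x|\mathbb F_N(x)-F(x)|\ :\ \bar F_N=F\Big\}.$$

For $k=1$, cutting $F$ at its quantiles gives $R_N(F)\le N^{-1}$. From now on $k\ge2$.

The closest earlier work concerns particular arrays whose average is the uniform df $U_k$ on the unit cube. In the i.i.d. case the expected distance has order $(k/N)^{1/2}$ for $N\ge k$ (HEINRICH et al. [8], DOERR [5]). In jittered sampling $N=m^k$, and one observation is placed uniformly in each of $N$ congruent subcubes. After work of BECK [1] and PAUSINGER & STEINERBERGER [13], DOERR [6] proved that for $m\ge k$ the order is then

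$$N^{-\frac12-\frac1{2k}}\,k\,\big(1+\log(m/k)\big)^{1/2}.\tag{1.1}$$

KIDERLEN & PAUSINGER [10] asked whether other partitions do better, and in which dimensions stratification has a significant effect. In [11] they improved on jittered sampling for the $L_2$-distance.

Our first theorem holds for all df's.

**THEOREM 1.** *For every $k\ge2$, every $N\ge1$ and every $k$-variate df $F$,*

$$R_N(F)\le C\,N^{-\frac12-\frac1{2k}}(k+\log N)^{1/2}.\tag{1.2}$$

The array is found by the reweighting method of CHAZELLE & WELZL [4]. MATOUŠEK, WELZL & WERNISCH [12] used this method to obtain the same dependence on $N$ for the discrepancy of finite set systems of fixed dimension.

The second theorem, which is our main result, settles the uniform case in $N$ and $k$ simultaneously.

**THEOREM 2.** *For all $N\ge k\ge2$,*

$$c\,N^{-\frac12-\frac1{2k}}\Big(k+\frac{\log N}k\Big)^{1/2}\le R_N(U_k)\le C\,N^{-\frac12-\frac1{2k}}\Big(k+\frac{\log N}k\Big)^{1/2}.\tag{1.3}$$

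Hence $R_N(U_k)$ is of smaller order than the i.i.d. value if and only if $N^{1/k}\to\infty$. For (1.1) to be of smaller order one needs $N^{1/k}/k\to\infty$. Throughout the range $m\ge k$, jittered sampling misses the optimum by a factor of at least $ck^{1/2}$, and this factor has order $k$ when $\log m\ge k$. The gain comes from cells that become much thinner near the upper faces of the cube. The lower bound covers all arrays with average $U_k$, and so all partitions into $N$ strata of equal volume, whatever their shape.

One might expect the uniform df to be the hardest one, so that $\log N$ in (1.2) could be divided by $k$. This is false.

**THEOREM 3.** *There is an absolute constant $m_0$ such that for every $k\ge2$ some absolutely continuous $k$-variate df $G_k$ satisfies*

$$R_N(G_k)\ge c\,e^{-3\sqrt{\log k}}\,N^{-\frac12-\frac1{2k}}(k+\log N)^{1/2}\qquad\text{for all }N\ge m_0^k.\tag{1.4}$$

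For $k\le N<m_0^k$, the bound (1.2) is sharp by theorem 2. Thus $\sup_FR_N(F)$ is determined for all $N\ge k$, up to a factor $Ce^{3\sqrt{\log k}}$. We do not know whether this factor can be removed. It comes from a construction in the manner of BEHREND [2] and RUZSA & SZEMERÉDI [14].

We use symmetrization, Dudley's entropy bound and the bounded differences inequality in their standard forms (see [3]), together with the following result of HAUSSLER [7].

**LEMMA 1 (Haussler).** *Let $P$ be a probability measure and $0<\eta\le1$. In a class of measurable sets of Vapnik–Chervonenkis dimension at most $d$, a subfamily whose distinct members satisfy $P\{A\triangle B\}>\eta$ has at most $e(d+1)(2e/\eta)^d$ members.*

For $d\ge2$ this number is at most $(16/\eta)^d$. The orthants in $\mathbb R^d$ have dimension $d$, as do the upper orthants $\{x:x\ge u\}$.

Section 2 contains maximal inequalities, a decomposition of an arbitrary df, and estimates showing that the members of an array cannot all be very concentrated. The theorems are proved in section 3.

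## 2. SOME LEMMAS

Throughout we write

$$m=N^{1/k},\qquad D=N\sup_x|\mathbb F_N(x)-\bar F_N(x)|.$$

The symbols $\varepsilon_1,\varepsilon_2,\dots$ denote independent symmetric signs, independent of all observations. Suprema over $x$ may be restricted to rational $x$.

**LEMMA 2.** *Let $(X_n,X_n')$, $n\le N$, be independent exchangeable pairs, and put*

$$S(x)=\sum_n\varepsilon_n\big(1\{X_n\le x\}-1\{X_n'\le x\}\big).$$

*Then $E\sup_x|S(x)|\le2ED$. If moreover each $X_n'$ is independent of $X_n$, then*

$$ED\le2E\sup_x\Big|\sum_n\varepsilon_n1_{A_x}(X_n,X_n')\Big|,\qquad A_x=\{(u,v):u\le x,\ v\not\le x\}.\tag{2.1}$$

PROOF. By exchangeability the signs can be omitted without changing the law of $S$. What remains is a difference of two copies of $N(\mathbb F_N-\bar F_N)$, which proves the first assertion. In the independent case Jensen's inequality gives $ED\le E\sup|S|$. Finally,

$$1\{u\le x\}-1\{v\le x\}=1_{A_x}(u,v)-1_{A_x}(v,u).\qquad\square$$

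Let $\mathcal D$ be the class of differences of two orthants in $\mathbb R^{2k}$. Note that $A_x\in\mathcal D$.

**LEMMA 3.** *Let $Y_1,\dots,Y_N$ be independent in $\mathbb R^{2k}$, and let $\nu$ be the sum of their laws. For a countable class $\mathcal C\subset\mathcal D$ put $Z=\sup_{A\in\mathcal C}|\sum_n\varepsilon_n1_A(Y_n)|$.*

(a) *If $\nu\{A\}\le V$ for all $A\in\mathcal C$, where $0<V\le N$, then with $H=k\log(eN/V)$,*
$$EZ\le C\big((VH)^{1/2}+H\big).$$

(b) *If every $A\in\mathcal C$ lies, up to a $\nu$-null set, in one of $M$ Borel sets $T_1,\dots,T_M$ with $\nu\{T_l\}\le V$, then*
$$EZ\le C\big((V+\log M)(k+\log M)\big)^{1/2}.$$

PROOF. Condition on the $Y_n$. Consider a subclass whose traces $\{n:Y_n\in A\}$ have at most $r$ elements and lie in a fixed set of $w\ge r$ indices. Apply lemma 1 to each of the two orthants, with the empirical measure of these $w$ points and $\eta=t^2/(2w)$. It follows that the indicator vectors of the traces are covered by $(32w/t^2)^{4k}$ Euclidean balls of radius $t\le r^{1/2}$. By Dudley's bound, the supremum over the subclass has conditional mean at most

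$$C\int_0^{\sqrt r}\big(k\log(32w/t^2)\big)^{1/2}dt\le C\big(kr\log(ew/r)\big)^{1/2}.\tag{2.2}$$

(a) Take $w=N$ and let $r$ be the size of the largest trace. Symmetrization gives $Er\le V+2EZ$. Moreover $r\log(eN/r)\le(V+r)\log(eN/V)$, as one sees by treating $r\le V$ and $r>V$ separately. Hence $EZ\le C(H(V+EZ))^{1/2}$, which implies (a).

(b) Let $w$ be the largest number of the $Y_n$ in a single $T_l$. Then $e^{Ew}\le Ee^w\le Me^{(e-1)V}$, so $Ew\le2V+\log M$.

By (2.2), the supremum over the sets lying in $T_l$ has conditional mean at most $C(kw)^{1/2}$. It depends on at most $w$ signs, each of which changes it by at most 2. It is therefore subgaussian about its mean, with variance factor $w$. Taking the maximum over $l$, we find that $Z$ has conditional mean at most $C(kw)^{1/2}+(2w\log M)^{1/2}$. Jensen's inequality gives (b). $\square$

In particular, (2.1) and part (b) with $M=1$ show that every array satisfies

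$$ED\le C(kN)^{1/2}.\tag{2.3}$$

**LEMMA 4.** *Every $k$-variate df $F$ is the average of an array with*

$$\sup_x\sum_nF_n(x)(1-F_n(x))\le64N/m+k\log(16N)+1.$$

PROOF. By lemma 1 there is a set $\Gamma$ of at most $(16N)^k$ points such that for each $x$ some $y\in\Gamma$ has $F\{Q_x\triangle Q_y\}\le1/N$.

Suppose $F_1,\dots,F_{n-1}$ have been chosen so that $\rho=NF-\sum_{j<n}F_j$ is a nonnegative measure. Its mass is $r=N-n+1$. Put

$$s_j(x)=2F_j(x)(1-F_j(x)),\qquad w_n(x)=\prod_{j<n}(1+s_j(x)),\qquad W_n=\sum_{x\in\Gamma}w_n(x),$$

and define a pseudometric on $\mathbb R^k$ by

$$d_n(u,v)=W_n^{-1}\sum_{x\in\Gamma}w_n(x)\,\big|1\{u\le x\}-1\{v\le x\}\big|.$$

This is the probability, for the weights $w_n/W_n$, of the symmetric difference of the upper orthants at $u$ and $v$. By lemma 1, at most $r$ closed $d_n$-balls of radius $16r^{-1/k}$ cover $\mathbb R^k$. (If the radius exceeds 1, one ball suffices.) One of these Borel sets, say $B$, has $\rho\{B\}\ge1$. Let $F_n=\rho\{\cdot\cap B\}/\rho\{B\}$. Then $F_n\le\rho$, so the construction can be continued, and after $N$ steps $\sum F_n=NF$.

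At each step,

$$\frac{W_{n+1}}{W_n}=1+\iint d_n\,dF_n\,dF_n\le\exp(32r^{-1/k}).$$

Now $\sum_{r\le N}r^{-1/k}\le2N/m$, and $\log(1+s)\ge s/2$ on $[0,1]$. Hence for $y\in\Gamma$,

$$\sum_nF_n(y)(1-F_n(y))\le\log W_{N+1}\le k\log(16N)+64N/m.$$

For arbitrary $x$ and the corresponding $y\in\Gamma$ we have $\sum_n|F_n(x)-F_n(y)|\le1$, and the lemma follows. $\square$

We turn to the tools for the lower bounds. Fix an array with average $F$. Suppose that $B_1,\dots,B_K$ are disjoint bounded intervals in $\mathbb R^k$ of common mass $F\{B_l\}=q>0$, and that $F$ is uniform on each of them.

If $X_n\in B_l$, draw $X_n'$ afresh from $F_n$ conditioned on $B_l$. If $X_n$ lies in no $B_l$, put $X_n'=X_n$. Done independently for each $n$, this produces independent exchangeable pairs.

When $X_n\in B_l$, let $\xi_n,\xi_n'$ be the images of $X_n,X_n'$ under the coordinatewise increasing affine map of $B_l$ onto the unit cube. Let $(\xi^l,\xi'^l)$ have the law

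$$(Nq)^{-1}\sum_nP\big(X_n\in B_l,\ (\xi_n,\xi_n')\in\cdot\,\big).$$

This pair is exchangeable, and $\xi^l$ is uniform on the cube. For a coordinate $i$ and $r>0$ define

$$\Delta_{li}=|\xi_i^l-\xi_i'^l|,\qquad p_{li}(r)=P(r<\Delta_{li}\le2r).$$

**LEMMA 5.** *For every $l$, every set $I$ of coordinates and all numbers $g_i>0$,*

$$2\sum_{i\in I}E\log^+(\Delta_{li}/g_i)\ge\sum_{i\in I}\log\frac1{4g_i}-\log N.$$

PROOF. The projection $(\xi,\xi')$ of the pair on the coordinates in $I$ has a density $\sum_n\pi_nf_n(u)f_n(v)$. Here $\pi_n=F_n\{B_l\}/(Nq)$, and the $f_n$ are probability densities with $\sum_n\pi_nf_n=1$ a.e. on the cube. In particular $\pi_nf_n\le1$. The function

$$\kappa(z)=\prod_{i\in I}(4g_i)^{-1}\min(1,g_i^2/z_i^2)$$

has integral 1. Therefore

$$E\kappa(\xi-\xi')\le\sum_n\iint f_n(u)\,\kappa(u-v)\,dv\,du\le N.$$

By Jensen's inequality $E\log\kappa(\xi-\xi')\le\log N$, which is the assertion. $\square$

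Splitting the range of $\Delta_{li}$ dyadically gives $E\log^+(\Delta_{li}/g)\le\sum_{s\ge0}(s+1)p_{li}(2^sg)$. Since $\sum(s+1)2^{-s/4}<\infty$, for any $g>0$ and any collection of pairs $(l,i)$ there is an $r\ge g$ with

$$\sum p_{li}(r)\ge c\,(g/r)^{1/4}\sum E\log^+(\Delta_{li}/g),\tag{2.4}$$

both sums being over the collection.

For $0\le t\le1$, let

$$\mathcal N_{li}(t,r)=\{n:\ X_n\in B_l,\ \xi_{ni}\le t<\xi'_{ni}\le\xi_{ni}+2r\},$$

and let $v_{li}(t,r)$ be the expected size of this set. Uniformity and exchangeability give, respectively,

$$v_{li}(t,r)\le2Nqr,\qquad\int_0^1v_{li}(t,r)\,dt\ge\tfrac12Nqr\,p_{li}(r).\tag{2.5}$$

**LEMMA 6.** *For every $l$, $i$ and $0<r<1$ there is a finite set $\mathcal T\subset[0,1]$ such that*

$$E\max_{t\in\mathcal T}\sum_{n\in\mathcal N_{li}(t,r)}\varepsilon_n\ \ge\ c\,p_{li}(r)\big(Nqr\log(e/r)\big)^{1/2}-C\log(e/r).$$

PROOF. We always include $t=1$ in $\mathcal T$. Its sum is empty, so the maximum is nonnegative. Write $p=p_{li}(r)$ and $\mu=Nqrp/4$. If $\mu\le8\log(e/r)$, the right-hand side is negative for $c\le1$ and $C\ge6$. Assume therefore that $\mu>8\log(e/r)$.

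By (2.5), the set of $t$ with $v_{li}(t,r)\ge\mu$ has length at least $p/8$. Put into $\mathcal T$ a maximal subset of it with mutual distances at least $2r$. The size $M\ge1$ of this subset satisfies $p/(32r)\le M\le2/r$, and the corresponding sets $\mathcal N_{li}(t,r)$ are disjoint.

The size of each of these sets is a sum of independent indicators with mean at least $\mu>8$. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $\frac12$. Hence, with probability at least $\frac13$, at least $M'=\lceil M/4\rceil$ of the sets have size at least $\mu/2$.

On this event apply the classical binomial estimate

$$P\big(\varepsilon_1+\dots+\varepsilon_n\ge c(ns)^{1/2}\big)\ge ce^{-s},\qquad1\le s\le n,$$

with $s=\log(eM')\le\mu/2$. Sums over disjoint sets are conditionally independent, so one of them exceeds $c(\mu s)^{1/2}$ with conditional probability at least $c$. The expected maximum is thus at least $c(\mu s)^{1/2}$. Finally, by concavity of the logarithm,

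$$s\ge c\log(1+p/r)\ge cp\log(1+1/r)\ge\tfrac12cp\log(e/r).\qquad\square$$

## 3. PROOFS OF THE THEOREMS

The following observation disposes of all remainder terms. If $m\ge2$, then

$$k\le\log_2N\qquad\text{and}\qquad(\log N)^5\le CN^{1/4}\le C(N/m)^{1/2}.\tag{3.1}$$

**PROOF OF THEOREM 1.** We need an array with $ED\le C((N/m)(k+\log N))^{1/2}$. For $m<2$, any array with average $F$ will do, by (2.3).

For $m\ge2$, take the array of lemma 4 and let $Y_n=(X_n,X_n')$ with independent copies $X_n'$. By (3.1), for an absolute constant $C_1\ge1$,

$$\nu\{A_x\}=\sum_nF_n(x)(1-F_n(x))\le V:=\min(N,C_1N/m).$$

In lemma 3(a) we then have $H\le k\log(em)=k+\log N$. The theorem follows from (2.1) and (3.1). $\square$

**PROOF OF THE UPPER BOUND IN THEOREM 2.** Put

$$\phi(N)=\big((N/m)(k+\log m)\big)^{1/2}.$$

For every $N\ge1$ we shall find an array with average $U_k$ and $ED\le C\phi(N)$. Arrays with average $U_k$ can be concatenated, and $D$ is subadditive under concatenation. Also $\phi(2^b)\le(2^b/N)^{1/4}\phi(N)$ for $2^b\le N$. By the binary expansion of $N$ it is therefore enough to treat $N=2^b$.

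If $k<24$ or $m<3^{24}$, theorem 1 gives the required bound. So assume $k\ge24$ and $m\ge3^{24}$.

*The array.* Say that $t\in[0,1)$ has level $a(t)=a$ if $t\in I_a=[1-2^{1-a},1-2^{-a})$, $a=1,2,\dots$. Note that

$$\int_0^12^{a(t)/2}dt=\sum_a2^{-a/2}<3.\tag{3.2}$$

For $u\in[0,1)^k$ put $\sigma(u)=\sum_ia(u_i)$ and $\omega(u)=64^{\sigma(u)/k}$.

Consider a block $I_{a_1}\times\dots\times I_{a_k}$ with $\sigma=\sum a_i\le b/6$. Let $h=\lfloor(b-6\sigma)/k\rfloor$, and cut the $i$-th side into $2^{5a_i+h}$ equal parts. Each resulting cell has volume $2^{-6\sigma-kh}$, which is a multiple of $1/N$. Its $i$-th side has length

$$2^{-6a_i-h}\le2\cdot64^{-a_i}\,\omega(u)/m\qquad\text{for }u\text{ in the cell}.\tag{3.3}$$

To each cell assign $N$ times its volume observations, uniformly distributed on it. Do the same for the remaining set $\{\sigma>b/6\}$. The average df is then $U_k$.

By (3.2) and Markov's inequality, the remaining set has volume at most

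$$3^kN^{-1/12}\le m^{-k/24}\le1/m.$$

By (2.3) its observations contribute at most $C(kN/m)^{1/2}$ to $ED$, and we discard them. To the others we apply (2.1). Each pair $(X_n,X_n')$ now lies in a single cell, and we may restrict $x$ to the rational points of $[0,1)^k$.

*Splitting by level.* Let $x^{(a)}$ be obtained from $x$ by replacing all coordinates of level greater than $a$ by $\infty$. Then $A_x$ is the disjoint union of the sets

$$A_{x,a}=\{(u,v):\ u\le x,\ v\le x^{(a-1)},\ v\not\le x^{(a)}\}\in\mathcal D,\qquad a\ge1.$$

Let $J=\{i:a(x_i)=a\}$. Suppose that $(u,v)\in A_{x,a}$ and that $u$ and $v$ lie in the same cell. Then $u_i\le x_i<v_i$ for some $i\in J$. Since $u_i$ and $v_i$ have the same level, this level is $a$. In particular only $a\le b$ matters.

Put $\delta=64^{-a}/m$, and for $i\in J$ round $x_i$ down to a multiple $y_i$ of $\delta$. By (3.3) and $\omega\ge1$, the point $u$ belongs to

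$$T_{J,y}=\bigcup_{i\in J}\Big\{u:\ a(u_i)=a,\ \ |u_i-y_i|\le3\delta\omega(u),\ \ u_l<1-2^{-a}\text{ for all }l\in J\Big\}.$$

Let $j=|J|$. To bound the volume of the $i$-th set in this union, integrate first over $u_i$, and then use the Cauchy–Schwarz inequality in the other variables. This gives at most

$$6\delta\cdot64^{a/k}\Big(\int_0^164^{2a(t)/k}dt\Big)^{(k-1)/2}(1-2^{-a})^{(j-1)/2}.$$

Since $k\ge24$, we have $64^{a/k}\le2^a$, and the integral is at most $3^{24/k}$ by (3.2) and Jensen's inequality. Hence

$$\nu\{T_{J,y}\times\mathbb R^k\}\le V_{aj}:=C\,(N/m)\,j\,2^{-5a}\exp(-j2^{-a-1}).\tag{3.4}$$

For given $a$ and $j$, the number of pairs $(J,y)$ is at most $M_{aj}=2^k(2\cdot64^am)^j$, and

$$k+\log M_{aj}\le Cja\,(k+\log m).\tag{3.5}$$

*Summation.* For each $a\le b$ and $1\le j\le k$, apply lemma 3(b) to the class of all $A_{x,a}$ with $|J|=j$. By (3.4) and (3.5), the right-hand side of (2.1) is at most

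$$C\sum_{a,j}\Big[\big(V_{aj}(k+\log M_{aj})\big)^{1/2}+k+\log M_{aj}\Big]\le C\phi(N)\sum_{a\ge1}a^{1/2}2^{-5a/2}\sum_{j\ge1}j\,e^{-j2^{-a-2}}+Cb^5.$$

For the last term we used that $a$, $j$, $k$ and $\log m$ are all at most $b$. The inner sum is at most $C4^a$, so the double series converges. Finally $b^5\le C\phi(N)$ by (3.1). $\square$

For the lower bounds we use a device which DOERR [6] applied to jittered sampling. Suppose that a set $\mathcal N$ of indices is determined by the pairs $(X_n,X_n')$, and that $x$ is chosen as a function of the pairs and of the signs $\varepsilon_n$, $n\in\mathcal N$. Then the terms of $S(x)$ with $n\notin\mathcal N$ have conditional mean zero. By lemma 2,

$$2ED\ge E\sum_{n\in\mathcal N}\varepsilon_n\big(1\{X_n\le x\}-1\{X_n'\le x\}\big).\tag{3.6}$$

The next lemma serves for both remaining proofs. Its hypothesis says that one orthant can cut several cubes at once, each in a different coordinate.

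**LEMMA 7.** *Let $z_1,\dots,z_K\in\mathbb Z^k$ be distinct, and let $F$ be uniform on the union of the cubes $B_l=z_l+(0,1]^k$. Suppose that the $Kk$ pairs $(l,i)$ are partitioned into $L$ classes in such a way that*

$$z_{l'i}<z_{li}\quad\text{whenever }(l,i)\text{ and }(l',i')\text{ are distinct members of one class}.\tag{3.7}$$

*Let $\bar\jmath=Kk/L$. Then every array with average $F$ satisfies*

$$ED\ge c\,\bar\jmath\,\Big(\frac{N\log(em)}{Km}\Big)^{1/2}-Ck\log(em).$$

PROOF. Here $q=1/K$. For a pair $(l,i)$ in a class of size $j$, put

$$\theta_{li}=\max(1,\bar\jmath/j),\qquad g_{li}=\theta_{li}^4/(4e^4m).$$

Since $j\log^+(\bar\jmath/j)\le\bar\jmath/e$, we have $\sum_{l,i}\log\theta_{li}\le Kk/e$. Summing lemma 5 over $l$, with $I$ the set of all coordinates, we obtain

$$2\sum_{l,i}E\log^+(\Delta_{li}/g_{li})\ge Kk(4-4/e)\ge2Kk.$$

So there is a class, of size $j$ and with common values $\theta$ and $g$, on which the numbers $\lambda_{li}=E\log^+(\Delta_{li}/g)$ have sum at least $j$. From now on only this class is considered. By (3.7) its members have distinct $l$'s and distinct $i$'s. In particular $j\le k$.

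For a member with $\lambda_{li}>0$, use (2.4) to choose $r=r_{li}\ge g$ with $p_{li}(r)\ge c\lambda_{li}(g/r)^{1/4}$. Then $(4e^4m)^{-1}\le r<1$. The function $r^{1/2}\log(e/r)$ increases on $(0,1/e]$ and is at least 1 on $[1/e,1]$. It is therefore at least $cm^{-1/2}\log(em)$ at our $r$, and

$$p_{li}(r)\big(r\log(e/r)\big)^{1/2}\ge c\lambda_{li}\,g^{1/4}\big(r^{1/2}\log(e/r)\big)^{1/2}\ge c\lambda_{li}\,\theta\,\Big(\frac{\log(em)}m\Big)^{1/2}.$$

Lemma 6 now provides a finite set $\mathcal T_{li}$ with

$$E\max_{t\in\mathcal T_{li}}\sum_{n\in\mathcal N_{li}(t,r_{li})}\varepsilon_n\ge c\lambda_{li}\,\theta\,\Big(\frac{N\log(em)}{Km}\Big)^{1/2}-C\log(em).\tag{3.8}$$

If $\lambda_{li}=0$, then (3.8) holds with $\mathcal T_{li}=\{1\}$ and any $r_{li}$.

Let $t_{li}$ be the smallest maximizer in (3.8). Put $x_i=z_{li}+t_{li}$ for the members $(l,i)$ of the class, and $x_i=\infty$ for the other coordinates. By (3.7), for a member $(l,i)$ and $u\in B_l$, we have $u\le x$ if and only if $u_i\le x_i$.

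Let $\mathcal N$ be the union of all the sets $\mathcal N_{li}(t,r_{li})$, $t\in\mathcal T_{li}$. The sum in (3.6) is then exactly the sum of the $j$ maxima in (3.8). Since $\theta\sum\lambda_{li}\ge\theta j\ge\bar\jmath$ and $j\le k$, the lemma follows. $\square$

**PROOF OF THE LOWER BOUND IN THEOREM 2.** Fix an array with average $U_k$. First apply lemma 7 with $K=1$ and $k$ classes of one member each. For $m\ge e$ the remainder term is at most $C\log N$, whereas the main term is at least $cN^{1/4}$. Since $N\ge m^2$, there is an absolute constant $m_1\ge e$ such that

$$ED\ge c\big((N/m)\log m\big)^{1/2}\qquad\text{if }m\ge m_1.\tag{3.9}$$

Next we show that for all $N\ge k$,

$$ED\ge c\big(kN^{1-1/(k-1)}\big)^{1/2}.\tag{3.10}$$

Use the construction of section 2 with the $k$ intervals

$$B_l=\{u\in(0,1]^k:\ u_l>1-1/k,\ \ u_i\le1-1/k\text{ for }i\ne l\}.$$

Their common mass $q$ lies between $1/(ek)$ and $1/k$. Let $g=N^{-1/(k-1)}/(4e^2)$. Lemma 5 with $I=\{i:i\ne l\}$ gives $\sum_{i\ne l}E\log^+(\Delta_{li}/g)\ge k-1$ for every $l$. Summing over $l$, we find a coordinate $i$ with

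$$\sum_{l\ne i}E\log^+(\Delta_{li}/g)\ge k-1.$$

By (2.4) and (2.5) there are $r\ge g$ and $t\in[0,1]$ such that the numbers $v_l=v_{li}(t,r)$ satisfy

$$\sum_{l\ne i}v_l\ge cNr\,(g/r)^{1/4},\qquad v_l\le2Nr/k.\tag{3.11}$$

For $l\ne i$, let $S_l$ be the sum of the signs over $\mathcal N_l=\mathcal N_{li}(t,r)$. Put $x_i=t(1-1/k)$. For $l\ne i$, put $x_l=1$ if $S_l>0$ and $x_l=1-1/k$ otherwise. For $n\in\mathcal N_l$ we have $X_n'\not\le x$, while $X_n\le x$ exactly when $S_l>0$. So (3.6) and Khintchine's inequality give

$$2ED\ge\sum_{l\ne i}ES_l^+\ge c\sum_{l\ne i}E|\mathcal N_l|^{1/2}\ge c\sum_{l\ne i}\frac{v_l}{(1+v_l)^{1/2}}.$$

The last step is Hölder's inequality, combined with $E|\mathcal N_l|^2\le v_l+v_l^2$.

Since $N\ge k$, we have $N^{1-1/(k-1)}\ge k/2$, and thus $Nr/k\ge c$. By (3.11),

$$ED\ge c(kNr)^{1/2}(g/r)^{1/4}\ge c(kNg)^{1/2},$$

which is (3.10).

If $m\le m_1^k$, then $N^{-1/(k-1)}=m^{-1}m^{-1/(k-1)}\ge m_1^{-2}m^{-1}$ and $k+\log m\le Ck$. In this case (3.10) yields $ED\ge c\phi(N)$. If $m>m_1^k$, then $k\le\log m$, and (3.9) yields the same. $\square$

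**PROOF OF THEOREM 3.** We construct cubes for lemma 7, taking as classes the translates of a set of lattice points on a paraboloid. Let $d=\lceil(\log_2k)^{1/2}\rceil$ and $w=2^d$, so that $k\le w^d\le4^dk$. Choose distinct points $s_1,\dots,s_k\in\{1,\dots,w\}^d$. Enumerate the set

$$\{1,\dots,w\}^d\times\{1,\dots,dw^2\}$$

as $(y_l,h_l)$, $l=1,\dots,K$. Then $K=dw^{d+2}\le2^{5d}k$. Define

$$\zeta_{li}=2\langle y_l,s_i\rangle-h_l,\qquad z_{li}=K\zeta_{li}+l.$$

The vectors $z_l$ are distinct, as is seen modulo $K$. Let $G_k$ be uniform on the union of the cubes $z_l+(0,1]^k$.

Put two pairs $(l,i)$ in the same class if they have the same value of

$$(y_l-s_i,\ h_l-|s_i|^2).$$

There are at most $2^{d+1}K$ such values, so $\bar\jmath\ge2^{-d-1}k$. If $(l,i)$ and $(l',i')$ are distinct members of a class, then $i\ne i'$ and

$$\zeta_{li}-\zeta_{l'i}=2\langle s_i-s_{i'},s_i\rangle-|s_i|^2+|s_{i'}|^2=|s_i-s_{i'}|^2\ge1.$$

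Since $|l-l'|<K$, condition (3.7) holds.

We have $\bar\jmath^{\,2}/K\ge2^{-7d-2}k$ and $k\log(em)=k+\log N$. So lemma 7 gives, for every array with average $G_k$,

$$ED\ge c\,2^{-7d/2}\big((N/m)(k+\log N)\big)^{1/2}-C(k+\log N).$$

Because $k>2^{(d-1)^2}$, the number $2^{-7d}k$ is bounded away from zero. The main term is therefore at least $cN^{1/4}$. As in (3.9), it absorbs the remainder when $m$ is at least a suitable absolute constant $m_0$. Finally, $\frac72(\log2)^{1/2}<3$ implies $2^{-7d/2}\ge ce^{-3\sqrt{\log k}}$. Division by $N$ gives (1.4). $\square$
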